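# Prescribed-Time Synchronizability of Multiweighted Lipschitz Networks by Symmetric Inner Couplings of Unrestricted Dimension Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how far the sum-matrix criteria for prescribed-time (PT) synchronization of multiweighted and directed complex networks (MWDCNs) can be relaxed. The outer coupling matrices (OCMs) are given and may be asymmetric and signed. Real symmetric inner coupling matrices (ICMs), and their dimension, are to be chosen so that the network synchronizes for all globally Lipschitz node dynamics. We prove that no algorithm decides whether this is possible, even for two integer OCMs, when the number of nodes is part of the input. No computable function of the OCMs bounds the required dimension. The proof converts a matrix polynomial equation into a stability condition and then applies the theorem MIP\* = RE. The problem is decidable if there is one weight, if the OCMs are undirected or cooperative, or if the ICMs must commute. A separate elementary construction gives, for every $d$, a network with 17 nodes and four weights whose least synchronizing dimension is exactly $d$. Both lower bounds persist under pinning control.

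## I. Introduction

A network achieves PT synchronization if its nodes agree at a time $T$ fixed in advance, whatever their initial states. The usual mechanism is a gain that diverges at $T$ [1]. When the nodes interact through several kinds of links, each kind has an OCM, which describes its graph, and an ICM, which describes how it acts on the state variables.

Several sufficient conditions are known for such networks. Liu [2] treated cooperative, strongly connected OCMs whose left null vectors are close to each other. Wu [3] gave Lyapunov criteria, including a spanning-tree condition on the sum of the graphs for commuting normal Laplacians. More recently, Niu *et al.* [4] studied spectral properties of directed signed networks with matrix weights.

Our starting point is the PT model of Xu and Liu [5]. It allows several weights, directed links, competitive links and non-diagonal symmetric ICMs. Their hypotheses are placed on *sum matrices*, which are linear combinations of the OCMs, so the individual OCMs may be disconnected or unstable. However, all their synchronization theorems require some sum matrix to be transversally stable. It is natural to seek a weaker, checkable condition on the OCMs that is also necessary for the existence of synchronizing symmetric ICMs. We show that there is none when the dimension of the ICMs is free.

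The closest control problems have a different status. Finding a Hurwitz matrix in an interval family is NP-hard [6], and Belabbas [7] gave necessary conditions and sufficient conditions for a sparsity pattern to contain one. Both problems are decidable, because the matrix size is given. The undecidability theorem of [8] concerns products of switched matrices, whereas our problem concerns the eigenvalues of one constant matrix. Known restrictions on PT convergence, such as [9], concern the time-varying gain. To our knowledge, undecidability of ICM design has not been shown before.

This note makes three contributions, all for globally Lipschitz nodes and real symmetric ICMs.

1. With two weights, the existence of synchronizing ICMs of some dimension is undecidable, and that dimension has no computable bound (Theorem 1 and Corollary 1). The deep external input is MIP\* = RE [10]. The main new step is Lemma 4.

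2. Each of the four features of the model in [5] is needed. If any one is removed, the problem reduces to finding a stable sum matrix and is decidable (Theorem 2). In particular, two is the least number of weights for undecidability.

3. With 17 nodes and four weights, every positive integer occurs as the least synchronizing dimension (Theorem 3). This result does not use [10].

Section II states the problem and proves the lemmas. Section III treats networks without and with pinning. Section IV gives a four-node example, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{(2)}$, $\|\cdot\|_{(4)}$ for the Schatten norms. A matrix is *Hurwitz* if all its eigenvalues have negative real parts. For tuples of square matrices $A=(A_w)$ and $X=(X_w)$, put
$$A(X)=\sum_w A_w\otimes X_w .$$

The network of [5] is
$$\dot x_i=f(x_i)+\frac{\eta}{\mathcal C(t)}\sum_{w=1}^W\sum_{j=1}^N (M_w)_{ij}\Gamma_w x_j,\qquad i=1,\dots,N, \tag{1}$$
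where $x_i\in\mathbb R^n$ and $t\in[0,T)$. The OCMs $M_w$ are real with zero row sums, and the ICMs $\Gamma_w$ are real symmetric.

**Assumption 1.** The function $f$ is globally Lipschitz and $\eta>0$. The regulator $\mathcal C$ is continuous and positive on $[0,T)$, tends to zero at $T$, and satisfies $\int_0^T dt/\mathcal C(t)=\infty$.

This assumption holds throughout, and "every $f$" means every globally Lipschitz $f$.

**Definition 1.** Network (1) achieves *PT synchronization* if every solution satisfies $x_i(t)-x_j(t)\to0$ as $t\to T$, for all $i,j$. The OCMs are *synchronizable in dimension $n$* if some symmetric $n\times n$ ICMs give PT synchronization for every $f$. They are *synchronizable* if this holds for some $n$. The least such $n$ is denoted by $n_*$.

Let $e$ stack the errors $x_i-x_1$ for $2\le i\le N$. Define the reduced OCMs by $(A_w)_{ij}=(M_w)_{ij}-(M_w)_{1j}$ for $2\le i,j\le N$. Then
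$$\dot e=\Delta(t)+\frac{\eta}{\mathcal C(t)}A(\Gamma)e,\qquad \|\Delta(t)\|\le L_f\|e\|, \tag{2}$$
where $L_f$ is a Lipschitz constant of $f$. Since competitive links are allowed, every real tuple $A$ arises in this way: take
$$M_w=\begin{pmatrix}0&0\\-A_w\mathbf 1&A_w\end{pmatrix}. \tag{3}$$

The first lemma is a standard Lyapunov argument.

**Lemma 1.** Let Assumption 1 hold.

(i) If $A(\Gamma)$ is Hurwitz, then (1) achieves PT synchronization for every $f$.

(ii) If $A(\Gamma)$ is not Hurwitz, then PT synchronization fails for $f=0$.

(iii) If $A(\Gamma)$ has an eigenvalue with positive real part, then for every $f$ some solution satisfies $\|e(t)\|\to\infty$ as $t\to T$.

*Proof.* Put $L=A(\Gamma)$ and $\tau(t)=\eta\int_0^t ds/\mathcal C(s)$, so that $\tau(t)\to\infty$.

(i) Take $S\succ0$ with $SL+L^\top S=-I$, and let $V=e^\top Se$. By (2), $\dot V\le(c_1-c_2\dot\tau)V$ for some $c_1,c_2>0$. Hence $V(t)\le V(0)\exp(c_1T-c_2\tau(t))\to0$.

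(ii) For $f=0$ we have $e(t)=\exp(\tau(t)L)e(0)$.

(iii) Choose $\lambda>0$ such that $L-\lambda I$ has an eigenvalue with positive real part and none on the imaginary axis. Solve a Lyapunov equation on each of its stable and unstable subspaces. This gives a symmetric $S$ with a positive eigenvalue such that
$$S(L-\lambda I)+(L-\lambda I)^\top S\succeq I .$$
For $V=e^\top Se$,
$$\dot V\ge2\lambda\dot\tau V+(\dot\tau-2L_f\|S\|)\|e\|^2 .$$
The last term is nonnegative on some interval $[t_0,T)$, because $\dot\tau\to\infty$. Choose a state at $t_0$ with $V>0$. Its solution extends back to $t=0$ since $f$ is globally Lipschitz, and $V(t)\to\infty$ as $t\to T$. ∎

Thus the OCMs are synchronizable in dimension $n$ exactly when $A(\Gamma)$ is Hurwitz for some symmetric $n\times n$ tuple $\Gamma$.

**Remark 1.** Assumption 2 of [5] provides a sum matrix $\sum_w\gamma_wM_w$ whose reduced matrix is Hurwitz. Every network covered there therefore has $n_*=1$. Leaving $n$ free corresponds to allowing auxiliary states in the nodes. Block-diagonal repetition of synchronizing ICMs works in every multiple of $n_*$, and any node model can be padded to such a dimension with states of zero drift.

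We use two results from the literature.

**Lemma 2** ([11]). For positive semidefinite matrices $K$ and $K'$,
$$\|K^{1/2}-K'^{1/2}\|_{(4)}\le\|K-K'\|_{(2)}^{1/2}.$$

A *game* consists of the following data:

- disjoint finite question sets $\mathcal Q_1,\mathcal Q_2$, with union $\mathcal Q$;
- a finite answer set $\mathcal A$;
- a probability distribution $\mu$ on $\mathcal Q_1\times\mathcal Q_2$;
- a set $\mathcal L\subset\mathcal Q_1\times\mathcal Q_2\times\mathcal A^2$ of losing quadruples $(q,r,a,b)$, each with $\mu(q,r)>0$.

A *strategy* consists of complex square matrices $\Psi$ and $P^q_a$ ($q\in\mathcal Q$, $a\in\mathcal A$), of any common finite order, such that $\|\Psi\|_{(2)}=1$, $P^q_a\succeq0$ and $\sum_aP^q_a=I$. Its *loss* is
$$\sum_{(q,r,a,b)\in\mathcal L}\mu(q,r)\operatorname{tr}\!\big(\Psi^*P^q_a\Psi(P^r_b)^\top\big). \tag{4}$$
This is the usual losing probability of an entangled strategy, with the shared state written as the matrix $\Psi$.

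**Lemma 3** (MIP\* = RE [10, Sec. 12]). An algorithm converts every Turing machine into a game with the following properties.

(i) If the machine halts on the empty input, then there is a strategy of loss zero in which every $P^q_a$ is an orthogonal projection and $P^q_a\Psi=\Psi(P^q_a)^\top$.

(ii) Otherwise, every strategy has loss at least $1/2$.

The conditions in (i) are the "projective" and "consistent" properties of the value-one strategies constructed in [10].

A *form* will mean a homogeneous polynomial with rational coefficients in two noncommuting variables. A form of degree $k$ is written
$$p(X)=\sum_{v\in\{1,2\}^k}p_vX_{v_1}\cdots X_{v_k},\qquad |p|=\sum_v|p_v| .$$
The next lemma turns the equation $p(X)=0$ into an eigenvalue condition on a matrix that is linear in $X$.

**Lemma 4.** Let $p$ be a form of even degree $k\ge2$, let $\beta\ge1$ be rational, and put
$$\Sigma=\{z\in\mathbb C:\operatorname{Re}z>k|\operatorname{Im}z|\}.$$
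One can compute rational matrices $B_1,B_2$ such that the following hold for every real symmetric pair $X$, of any order.

(i) If the spectrum of $B(X)$ lies in the closure $\overline\Sigma$, then $\operatorname{tr}p(X)\le\operatorname{tr}X_1^k$.

(ii) If $p(X)=0$ and $I\preceq X_w\preceq\beta I$ for $w=1,2$, then the spectrum of $B(X)$ lies in $\Sigma$.

*Proof.* Put $c=2k$, and choose a rational $\delta\in(0,1/2]$ with
$$4k|p|\,c^{2k+1}\beta^{k+1}\delta<1. \tag{5}$$
Introduce a vector state $\xi_v$ for each nonempty word $v$ over $\{1,2\}$ of length at most $k$, and further states $\zeta_1,\dots,\zeta_{k+1}$. For the empty word, $\xi_\emptyset=u$ denotes an input. Consider the linear system
$$\begin{aligned}
\dot\xi_{wv}&=\delta X_1\xi_{wv}+X_w\xi_v &&(w\in\{1,2\},\ 0\le|v|<k),\\
\dot\zeta_j&=X_1y_j &&(1\le j\le k+1),
\end{aligned} \tag{6}$$
where
$$y_0=\sum_{|v|=k}p_v\xi_v,\qquad y_j=y_{j-1}+\zeta_j .$$
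Close the loop by $u=-4y_{k+1}$. Every term on the right of (6) is then a rational multiple of $X_1$ or $X_2$ applied to a state. So the closed-loop matrix is $B(X)$, for rational matrices $B_1,B_2$ that do not depend on $X$ or its order.

Let $B^0(X)$ be the open-loop matrix. Order the $\xi_v$ by word length, followed by the $\zeta_j$. Then $B^0(X)$ is block triangular, with $2^{k+1}-2$ diagonal blocks $\delta X_1$ and $k+1$ diagonal blocks $X_1$.

Write $R_\lambda=(sI-\lambda X_1)^{-1}$. In the frequency domain, (6) reads $\xi_{wv}=R_\delta X_w\xi_v$ and $y_j=sR_1y_{j-1}$. The transfer matrix from $u$ to $y_{k+1}$ is therefore
$$\Phi(s)=(sR_1)^{k+1}\,p(R_\delta X_1,R_\delta X_2),$$
and
$$\det(sI-B(X))=\det(sI-B^0(X))\,\det(I+4\Phi(s)). \tag{7}$$

(i) As $s\to\infty$, we have $\Phi(s)=s^{-k}p(X)+O(s^{-k-1})$. For any matrix $L$ and large $|s|$,
$$\log\det(I-L/s)=-\sum_{j\ge1}\frac{\operatorname{tr}L^j}{js^j}.$$
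Comparing the coefficients of $s^{-k}$ in the logarithm of (7) gives
$$\operatorname{tr}B(X)^k=\big(k+1+(2^{k+1}-2)\delta^k\big)\operatorname{tr}X_1^k-4k\operatorname{tr}p(X). \tag{8}$$
Each nonzero $z\in\overline\Sigma$ has $|\arg z|\le1/k$, and hence $\operatorname{Re}z^k>0$. So the left side of (8) is nonnegative. Moreover, $\operatorname{tr}X_1^k\ge0$, and its coefficient in (8) is at most $k+3\le4k$. This proves (i).

(ii) Fix $s\notin\Sigma$. Either $s=0$ or $|\arg s|\ge\arctan(1/k)$. Hence, for every $\lambda>0$,
$$|s-\lambda|\ge\frac{\max(|s|,\lambda)}{\sqrt{1+k^2}}\ge\frac{\max(|s|,\lambda)}{c}.$$
Since $X_1\succeq I$, the matrix $sI-B^0(X)$ is invertible. With $G=sR_\delta$, we also obtain $\|R_1\|\le c$ and $\|G\|\le c$. The identity $s(G-I)=\delta X_1G$ then gives
$$|s|\,\|G-I\|\le\delta\beta c .$$
In each monomial of $p(GX_1,GX_2)$, replace the $k$ factors $G$ by $I$ one at a time. Since $p(X)=0$, this yields
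$$\|p(GX_1,GX_2)\|\le k|p|\,c^{k-1}\beta^k\|G-I\| .$$
By homogeneity, $\Phi(s)=sR_1^{k+1}p(GX_1,GX_2)$. The last two estimates and (5) give
$$\|\Phi(s)\|\le k|p|\,c^{2k+1}\beta^{k+1}\delta<\tfrac14 .$$
By (7), $s$ is not an eigenvalue of $B(X)$. ∎

**Remark 2.** The difficulty with two weights is that neither ICM can be a multiple of the identity, since the two would then commute. The resolvents $R_\delta$ therefore sit between the factors of $p$ and disturb the equation $p(X)=0$. The states $\zeta_j$ act as high-pass filters. They suppress this disturbance at low frequencies and leave the leading term at infinity unchanged.

Packing many matrices into two symmetric ones is a classical device [12]. We need a version that recovers them by homogeneous polynomials.

**Lemma 5.** Let $g\ge1$, $h=8g+5$, $\beta=(g+1)(g+3)$ and $D=\operatorname{diag}(1,\dots,g+1)$. One can compute forms $\phi_1,\dots,\phi_g$ of degree $h$ with the following property. For any real orthogonal projections $P_1,\dots,P_g$ of a common order, there is a real symmetric pair $X$ such that
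$$X_1=D\otimes I,\qquad I\preceq X_w\preceq\beta I\quad(w=1,2),\qquad \phi_l(X)=D^h\otimes P_l\quad(1\le l\le g).$$

*Proof.* Index the rows of $D$ by $0,\dots,g$, put $d_i=i+1$, and let $E_{ij}$ be the matrix units. Set
$$Z=\sum_{i=1}^g\big[(E_{0i}+E_{i0})\otimes I+E_{ii}\otimes P_i\big],\qquad X_2=Z+(g+2)X_1 .$$
The bounds on $X_w$ follow from $\|Z\|\le g+1$. Note that $Z$ is a linear form in $X$.

For a polynomial $\theta(z)=\sum_{t=0}^{2g}\theta_tz^t$, block $(i,j)$ of $\sum_t\theta_tX_1^tZX_1^{2g-t}$ equals
$$d_j^{2g}\,\theta(d_i/d_j)\,Z_{ij}.$$
On the diagonal blocks, the ratio $d_i/d_j$ is $1$. On the $2g$ nonzero off-diagonal blocks, it takes the distinct values $2,\dots,g+1$ and their reciprocals. Lagrange interpolation at these $2g+1$ points thus gives forms of degree $2g+1$ with values $E_{0i}\otimes I$ and $E_{i0}\otimes I$, for $1\le i\le g$.

Consequently,
$$E_{00}\otimes P_l=(E_{0l}\otimes I)\,Z\,(E_{l0}\otimes I)$$
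is the value of a form of degree $4g+3$. Multiplication by $X_1^{4g+2}$ raises the degree to $h$ and leaves this value unchanged. For $i\ge1$,
$$E_{ii}\otimes P_l=(E_{i0}\otimes I)(E_{00}\otimes P_l)(E_{0i}\otimes I)$$
is the value of a form of degree $2(2g+1)+4g+3=h$. Summing these forms over $i=0,\dots,g$ with coefficients $d_i^h$ gives $\phi_l$. None of the forms depends on the projections or their order. ∎

## III. Limits of PT Synchronization and Control for MWDCNs

### A. Networks without control

**Theorem 1.** An algorithm converts every Turing machine into two integer OCMs $M_1,M_2$ of the form (3), whose order depends on the machine, such that the following hold under Assumption 1.

(i) If the machine halts on the empty input, then there are a dimension $n$ and positive definite ICMs $\Gamma_1,\Gamma_2$ for which (1) achieves PT synchronization for every $f$.

(ii) Otherwise, for every $n$, every symmetric pair $(\Gamma_1,\Gamma_2)\ne(0,0)$ and every $f$, some solution of (1) satisfies $\|e(t)\|\to\infty$ as $t\to T$.

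*Proof.* Take the game of Lemma 3. Apply Lemma 5 with $g=|\mathcal Q||\mathcal A|$, and label its forms $\phi^q_a$. Let $(\phi^q_a)^\dagger$ be the form obtained by reversing every monomial. Define the following forms of degree $2h$:
$$F^q_a=(\phi^q_a)^\dagger\phi^q_a,\qquad K_q=\sum_aF^q_a,\qquad K=X_1^{2h}.$$
At any real symmetric pair, reversal is transposition, so all these forms have positive semidefinite values. We use the same symbols for the forms and their values.

Put $\varepsilon=1/(20(|\mathcal L|+1))$ and
$$p=\varepsilon^{-4}\Big[\sum_{q\in\mathcal Q}(K_q-K)^2+\sum_{(q,r,a,b)\in\mathcal L}F^q_aF^r_b\Big]. \tag{9}$$
This is a form of degree $k=4h$. Apply Lemma 4 to $p$ and the number $\beta$ of Lemma 5. Define $A_1,A_2$ by
$$A(X)=\operatorname{diag}\big(-J\otimes B(X),\ -X_2,\ X_2-(\beta+1)X_1\big),\qquad J=\begin{pmatrix}1&k\\-k&1\end{pmatrix}. \tag{10}$$
The OCMs are given by (3), multiplied by a common positive integer to clear denominators. This factor does not change the signs of the real parts of eigenvalues.

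The eigenvalues of $-J\otimes B(X)$ are $-(1\pm\mathrm ik)z$, where $z$ is an eigenvalue of $B(X)$. Their real parts are $-\operatorname{Re}z\pm k\operatorname{Im}z$. They are all negative exactly when the spectrum of $B(X)$ lies in $\Sigma$, and all nonpositive exactly when it lies in $\overline\Sigma$.

(i) Take the strategy of Lemma 3(i). The identities $P^q_a\Psi=\Psi(P^q_a)^\top$ show that the range of $\Psi$ is invariant under every $P^q_a$. Each trace in (4) equals $\|P^q_a\Psi(P^r_b)^\top\|_{(2)}^2$. Since the loss is zero,
$$P^q_aP^r_b\Psi=P^q_a\Psi(P^r_b)^\top=0\qquad\text{for }(q,r,a,b)\in\mathcal L .$$
Restrict the projections to the range of $\Psi$, and regard this range as a real Euclidean space. We obtain real orthogonal projections with $\sum_aP^q_a=I$ for all $q$, and $P^q_aP^r_b=0$ on $\mathcal L$.

For the pair $X$ that Lemma 5 assigns to these projections, $F^q_a=D^{2h}\otimes P^q_a$. Hence $K_q=K$ for all $q$, and $F^q_aF^r_b=0$ on $\mathcal L$. Thus $p(X)=0$, and the first block of (10) is Hurwitz by Lemma 4(ii). The other two blocks are negative definite because $I\preceq X_w\preceq\beta I$. Lemma 1(i) applies with $\Gamma=X$.

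(ii) Suppose that $X\ne(0,0)$ is a real symmetric pair and that $A(X)$ has no eigenvalue with positive real part. By Lemma 1(iii), it suffices to derive a contradiction.

The last two blocks of (10) give $0\preceq X_2\preceq(\beta+1)X_1$, so $X_1\ne0$. Rescale $X$ by a positive number so that $\operatorname{tr}X_1^k=\|K\|_{(2)}^2=1$. Lemma 4(i) gives $\operatorname{tr}p(X)\le1$. Every summand in (9) has nonnegative trace, and therefore
$$\|K_q-K\|_{(2)}\le\varepsilon^2\quad(q\in\mathcal Q),\qquad \sum_{\mathcal L}\operatorname{tr}(F^q_aF^r_b)\le\varepsilon^4 . \tag{11}$$

We now build a strategy, using an approximate version of the correspondence in [13] between strategies and families of positive semidefinite matrices. Put
$$P^q_a=K_q^{-1/2}F^q_aK_q^{-1/2},$$
where the inverse is taken on the range of $K_q$ and is zero on its kernel. For each $q$, add the orthogonal projection onto $\ker K_q$ to one of the $P^q_a$. Since $0\preceq F^q_a\preceq K_q$, we have
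$$P^q_a\succeq0,\qquad\sum_aP^q_a=I,\qquad F^q_a=K_q^{1/2}P^q_aK_q^{1/2}.$$
Together with $\Psi=K$, these real symmetric matrices form a strategy. Put $\widetilde F^q_a=K^{1/2}P^q_aK^{1/2}$. The trace in (4) is then $\operatorname{tr}(\widetilde F^q_a\widetilde F^r_b)\ge0$.

By Lemma 2 and (11), $\|K_q^{1/2}-K^{1/2}\|_{(4)}\le\varepsilon$. Also $\|K^{1/2}\|_{(4)}=1$, $\|P^q_a\|\le1$, and
$$F^q_a-\widetilde F^q_a=(K_q^{1/2}-K^{1/2})P^q_aK_q^{1/2}+K^{1/2}P^q_a(K_q^{1/2}-K^{1/2}).$$
Hölder's inequality for Schatten norms gives
$$\|F^q_a-\widetilde F^q_a\|_{(2)}\le\varepsilon(1+\varepsilon)+\varepsilon\le3\varepsilon,\qquad \|\widetilde F^q_a\|_{(2)}\le1,$$
and hence $\|F^q_a\|_{(2)}\le2$. By the Cauchy–Schwarz inequality,
$$\big|\operatorname{tr}(\widetilde F^q_a\widetilde F^r_b)-\operatorname{tr}(F^q_aF^r_b)\big|\le9\varepsilon .$$
Since $\mu(q,r)\le1$, the loss is at most $\varepsilon^4+9\varepsilon|\mathcal L|<1/2$. This contradicts Lemma 3(ii). ∎

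**Corollary 1.** For pairs of integer OCMs of arbitrary order, synchronizability in the sense of Definition 1 is undecidable. This remains true if the ICMs must be positive definite. Moreover:

(i) Every decidable sufficient condition on the OCMs misses infinitely many synchronizable pairs.

(ii) No algorithm terminates exactly on the pairs that are not synchronizable.

(iii) For every total computable function $b(M_1,M_2)$, some synchronizable pair has $n_*>b(M_1,M_2)$.

*Proof.* Zero ICMs do not synchronize, by Lemma 1(ii). So the OCMs of Theorem 1 are synchronizable exactly when the machine halts, and in that case positive definite ICMs suffice. This proves undecidability. It also proves (ii), because the non-halting machines are not recursively enumerable.

If a decidable sufficient condition missed only finitely many synchronizable pairs, adding a table of them would decide the problem. This proves (i).

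For fixed $n$, the Routh–Hurwitz conditions for $A(\Gamma)$ are polynomial inequalities in the entries of $\Gamma$. Their feasibility is decidable by Tarski's theorem [14]. A computable upper bound on $n_*$ would therefore decide the problem. This proves (iii). ∎

**Remark 3.** The synchronizable integer pairs can be enumerated by trying all rational symmetric ICMs, since the Hurwitz property is open. The problem is thus equivalent to the halting problem. By (ii), no computable hierarchy of infeasibility certificates, such as linear matrix inequalities or sums of squares, detects every pair that is not synchronizable.

The next theorem shows that all four features of the model are needed.

**Theorem 2.** Let Assumption 1 and one of the following conditions hold:

(a) $W=1$;

(b) the symmetric ICMs are required to commute, for example to be diagonal;

(c) all OCMs are symmetric;

(d) all OCMs have nonnegative off-diagonal entries.

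Then synchronizing ICMs exist if and only if $\sum_w\gamma_wA_w$ is Hurwitz for some $\gamma\in\mathbb R^W$. For integer OCMs, this condition is decidable.

*Proof.* Sufficiency is Lemma 1(i) with $n=1$, and decidability follows from [14]. We prove necessity.

In cases (a) and (b), the ICMs can be diagonalized simultaneously. Then $A(\Gamma)$ is similar to a direct sum of matrices $\sum_w\gamma_wA_w$, each of which must be Hurwitz.

In case (c), the $A_w$ are simultaneously similar to the restrictions of the $M_w$ to $\mathbf 1^\perp$. So the symmetric matrix $\sum_wM_w\otimes\Gamma_w$ is negative definite on $\mathbf 1^\perp\otimes\mathbb R^n$. Testing it on the vectors $z\otimes(1,0,\dots,0)^\top$ shows that $\gamma_w=(\Gamma_w)_{11}$ works.

In case (d), if the union of the graphs has a directed spanning tree, then $\sum_wA_w$ is Hurwitz [15]. Otherwise, there are two disjoint nonempty sets of nodes, neither of which receives a link from outside itself. Take $f=0$, and start the nodes of one set at one value and those of the other at a different value. These nodes never move, whatever the ICMs are. ∎

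The number of nodes in Theorem 1 depends on the machine. We now show that $n_*$ is unbounded even when that number is fixed. The construction uses four reflections with a scalar sum, a configuration known from the theory of sums of projections [16].

**Theorem 3.** Under Assumption 1, for every integer $d\ge1$ there are four integer OCMs on 17 nodes with $n_*=d$.

*Proof.* Put $\varepsilon=1/(2d^2)$. For symmetric $n\times n$ matrices $\Gamma_1,\dots,\Gamma_4$, define
$$Y_i=\Gamma_i\quad(i=1,2,3),\qquad Y_4=\tfrac2d\Gamma_4-\Gamma_1-\Gamma_2-\Gamma_3,$$
$$S=\begin{pmatrix}-2I&0\\0&I\end{pmatrix},\qquad H_i=\begin{pmatrix}(1-\varepsilon)\Gamma_4&Y_i\\Y_i&(1-\varepsilon)\Gamma_4\end{pmatrix}.$$
Let $A(\Gamma)$ be the direct sum of the blocks
$$SH_i,\qquad Y_i-(1+\varepsilon)\Gamma_4,\qquad -Y_i-(1+\varepsilon)\Gamma_4\qquad(i=1,\dots,4). \tag{12}$$
This defines four rational matrices $A_w$ of order 16. After multiplication by $2d^2$, formula (3) gives integer OCMs on 17 nodes.

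First, we show that dimension $d$ suffices. For $|\lambda|\le2$, the matrix $\operatorname{diag}(\lambda,-\lambda)$ is the sum of the two symmetric involutions
$$\begin{pmatrix}\lambda/2&\pm\sqrt{1-\lambda^2/4}\\ \pm\sqrt{1-\lambda^2/4}&-\lambda/2\end{pmatrix}.$$
The scalars $2=1+1$ and $0=1-1$ are also sums of two involutions. Let
$$\Lambda=\operatorname{diag}(2-4j/d)_{j=0}^{d-1}.$$
Apart from the eigenvalue $2$, its spectrum is symmetric about zero. The matrix $\frac2dI-\Lambda$ has eigenvalues $-2+(4j+2)/d$, which are also symmetric about zero. Both spectra are simple and lie in $[-2,2]$, so both matrices are sums of two symmetric involutions.

Hence there are symmetric involutions $Y_1,\dots,Y_4$ of order $d$ with sum $\frac2dI$. Take $\Gamma_i=Y_i$ for $i\le3$ and $\Gamma_4=I$. The last two types of block in (12) are negative definite. Each $SH_i$ is similar to a direct sum of real $2\times2$ matrices with trace $-(1-\varepsilon)<0$ and determinant $2-2(1-\varepsilon)^2>0$. So $A(\Gamma)$ is Hurwitz.

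Next, suppose that $A(\Gamma)$ is Hurwitz with $1\le n<d$. The last two types of block give $\Gamma_4\succ0$ and $\|U_i\|<1+\varepsilon$, where
$$U_i=\Gamma_4^{-1/2}Y_i\Gamma_4^{-1/2}.$$
The symmetric matrix $H_i-tS^{-1}=S^{-1}(SH_i-tI)$ is invertible for all $t\ge0$, so its inertia is constant. Letting $t\to\infty$ shows that $H_i$ has exactly $n$ negative eigenvalues.

On the other hand, $H_i$ is congruent to a matrix with eigenvalues $1-\varepsilon\pm\lambda$, where $\lambda$ runs over the $n$ eigenvalues of $U_i$. At most one number in each pair is negative. Therefore every such $\lambda$ satisfies
$$1-\varepsilon<|\lambda|<1+\varepsilon .$$
Round each of the $4n$ eigenvalues of $U_1,\dots,U_4$ to its sign. The rounded values add up to an even integer $2m$, while the exact values add up to $2n/d$. Thus $|2n/d-2m|<4n\varepsilon$, that is,
$$|n-md|<n/d<1 .$$
This forces $n=md$, which is impossible for $1\le n<d$. ∎

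**Remark 4.** Assumption 1 is stronger than the one-sided Lipschitz condition in [5], although it covers the simulation there. Our statements that synchronization occurs, and hence Corollary 1, are claimed for globally Lipschitz nodes. By Lemma 1, Corollary 1 also holds for the consensus problem $f=0$. Symmetry of the ICMs is used in deriving (11), and we make no claim for nonsymmetric ICMs.

### B. Networks with pinning control

The pinned model of [5] is
$$\dot x_i=f(x_i)+\frac{\eta}{\mathcal C(t)}\Big[\sum_{w=1}^W\sum_{j=1}^N(M_w)_{ij}\Gamma_wx_j-\kappa_i\Gamma_0(x_i-x_0)\Big],\qquad \dot x_0=f(x_0). \tag{13}$$
Here $\kappa_1=1$, the other $\kappa_i$ vanish, and $\Gamma_0$ is a further symmetric design matrix. PT synchronization now means that $x_i(t)-x_0(t)\to0$ as $t\to T$, for all $i$ and all initial states.

**Theorem 4.** Let Assumption 1 hold, and let the OCMs have the form (3). There are symmetric $n\times n$ matrices $\Gamma_0,\dots,\Gamma_W$ for which (13) achieves PT synchronization for every $f$ if and only if the OCMs are synchronizable in dimension $n$. Consequently, Corollary 1 and Theorem 3 also hold for (13).

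*Proof.* The errors $x_i-x_0$ satisfy an equation of the form (2), with $A(\Gamma)$ replaced by
$$\begin{pmatrix}-\Gamma_0&0\\ *&A(\Gamma)\end{pmatrix}.$$
The proof of Lemma 1 applies to this equation. The displayed matrix is Hurwitz only if $A(\Gamma)$ is Hurwitz, and the converse holds with $\Gamma_0=I$. The OCMs constructed in Theorems 1 and 3 have the form (3). ∎

## IV. Numerical Example

The networks of Theorem 1 are very large. The gap between sum matrices and symmetric ICMs already appears with four nodes, where it can be checked by hand. Take
$$M_1=\begin{pmatrix}0&0&0&0\\-1&0&0&1\\0&0&0&0\\-1&0&1&0\end{pmatrix},\quad
M_2=\begin{pmatrix}0&0&0&0\\-3&0&0&3\\-1&0&0&1\\1&-1&0&0\end{pmatrix},\quad
M_3=\begin{pmatrix}0&0&0&0\\4&-1&-3&0\\1&0&-1&0\\0&0&0&0\end{pmatrix}.$$
The reduced sum matrix is
$$\sum_w\gamma_wA_w=\begin{pmatrix}-\gamma_3&-3\gamma_3&\gamma_1+3\gamma_2\\0&-\gamma_3&\gamma_2\\-\gamma_2&\gamma_1&0\end{pmatrix}.$$
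It annihilates $(\gamma_1,\gamma_2,\gamma_3)^\top$, so it is always singular. Hence no ICMs satisfy Assumption 2 of [5], and by Theorem 2 no commuting symmetric ICMs synchronize the network for every $f$.

Now choose
$$\Gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Gamma_3=I .$$
These satisfy $\Gamma_1^2=\Gamma_2^2=I$ and $\Gamma_1\Gamma_2=-\Gamma_2\Gamma_1$. Taking the Schur complement of the first two block rows and columns gives
$$\begin{aligned}\det(sI-A(\Gamma))&=\det\big[(s^3+2s^2+4s)I-2(s+1)\Gamma_1\Gamma_2\big]\\&=s^6+4s^5+12s^4+16s^3+20s^2+8s+4 .\end{aligned}$$
The first column of the Routh array is
$$1,\quad4,\quad8,\quad7,\quad78/7,\quad136/39,\quad4 .$$
All entries are positive, so $A(\Gamma)$ is Hurwitz. The network achieves PT synchronization for every globally Lipschitz $f$ and every $\eta>0$, and $n_*=2$.

## V. Conclusion

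For globally Lipschitz nodes and symmetric ICMs, a stable sum matrix is necessary and sufficient when the network is single-weighted, undirected or cooperative, or when the ICMs commute. Without these restrictions, the least synchronizing dimension can be any positive integer, already with 17 nodes and four weights. If the number of nodes and the dimension are both unrestricted, then no decidable condition on the OCMs characterizes synchronizability, even for two weights and with or without pinning. We do not know whether the problem remains undecidable for some fixed number of nodes.

## References

[1] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[2] X. Liu, "Synchronization and control for multi-weighted and directed complex networks," arXiv:2103.15230, 2021.

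[3] C. W. Wu, "Synchronization in dynamical systems coupled via multiple directed networks," arXiv:2011.07206, 2020.

[4] T. Niu, B. Mao, H. Liao, X. Wu, and T. Huang, "Grounded Laplacians of directed signed matrix-weighted networks: Spectral properties and applications to non-trivial consensus," arXiv:2602.11822, 2026.

[5] L. Xu and X. Liu, "Prescribed-time synchronization of multiweighted and directed complex networks," arXiv:2206.13723, 2022.

[6] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[7] M.-A. Belabbas, "Sparse stable matrices," arXiv:1304.3478, 2013.

[8] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

[9] A. Shakouri, "On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems," arXiv:2112.12120.

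[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," *Commun. ACM*, vol. 64, no. 11, 2021. Section numbers refer to the full version, arXiv:2001.04383.

[11] T. Ando, "Comparison of norms |||f(A) − f(B)||| and |||f(|A − B|)|||," *Math. Z.*, vol. 197, 1988.

[12] S. A. Kruglyak and Yu. S. Samoilenko, "Unitary equivalence of sets of self-adjoint operators," *Funct. Anal. Appl.*, vol. 14, 1980.

[13] J. Sikora and A. Varvitsiotis, "Linear conic formulations for two-party correlations and values of nonlocal games," *Math. Program.*, vol. 162, 2017.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

[15] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[16] S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, "On sums of projections," *Funct. Anal. Appl.*, vol. 36, 2002.
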